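\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage{float}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\odds}{odds}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\EW}{\mathrm{EW}}
\newcommand{\AR}{\mathrm{AR}}
\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\Rake}{\mathrm{Rake}}
\newcommand{\CG}{\mathcal C_\Gamma}
\newcommand{\CGo}{\mathcal C_\Gamma^{\circ}}
\newcommand{\RG}{\mathcal R_\Gamma}

\title{\textbf{Logistic Poststratification under Bounded Selection:
Exact Worst-Case Bias and Lower Bounds}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
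Poststratification through a regression model is meant to reduce selection
bias, but a wrong model can add bias of its own. We determine how much, for
the overall population mean of a binary outcome. The model has an intercept
and any number of weighting variables, and the selection probabilities of any
two units differ by a factor of at most $\Gamma$. In large samples, the
unweighted mean then misstates the population odds by a factor of at most
$\Gamma$. We prove that the worst-case factor for logistic poststratification,
under arbitrary misspecification, is exactly $\Gamma$ when
$\Gamma\le\omega^{-2}=12.896\ldots$, where $\omega e^\omega=1/e$. Above this
threshold it is larger and equals $\{1+2\omega(\Gamma-1)/\log\Gamma\}^2$.
Changing the link cannot remove this amplification. With canonical estimating
equations, every continuous increasing link from $(0,1)$ onto the real line has
a worst-case factor of at least $\Gamma^{3/2}/8$. Among such links held fixed
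as $\Gamma\to\infty$, the optimal growth is $\Gamma^{3/2}/4$, attained by the
Student $t_2$ link. We also find the exact worst cases for linear regression
weights and for raking. Finally, the guarantee for the logistic estimator does
not pass to its equivalent weights. For every $\Gamma>1$, even with a correct
model and ignorable selection, the normalized weighted mean has unbounded bias,
and its positivity-adjusted and raked version has bias arbitrarily close to
one.
\end{abstract}

\section{Introduction}

An analyst who adjusts a survey hopes at least not to make it worse. When the
poststratification cells are too many to estimate separately, the adjustment
has to borrow strength from a model, and for a binary outcome that model is
usually a logistic regression. The model omits interactions, and the
respondents may differ from the population in ways that it does not record. It
is therefore natural to ask what can still be guaranteed when the only thing
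known is that selection is not too unequal.

Calibration and regression poststratification are well understood when a
working model is correct or the design is known
\citep{DevilleSarndal1992,GelmanLittle1997,FirthBennett1998,Gelman2007}. It is
also known that adjustment can increase bias
\citep{KangSchafer2007,Pearl2010,DingEtAl2017}, and that a shift in the
covariate distribution magnifies the prediction error of a misspecified
regression \citep{AmortilaEtAl2024}. A separate literature bounds the ratio of
selection probabilities and finds the population means compatible with the data
\citep{AronowLee2013,MiratrixEtAl2018,Bucker2026}. We use the same restriction
on selection. Our question, however, is how far a fitted regression can land
from the truth, which those identified sets alone do not answer.

The closest work concerns equivalent weights, the derivatives of a model-based
estimate with respect to the outcomes. \citet{GiordanoEtAl2026} develop them as
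diagnostics for multilevel regression and poststratification (MrP). They find
that the implied balance can be worse than that of raking, and they caution
that the weighted mean need not reproduce the MrP estimate. \citet{Lee2026}
uses the logistic equivalent weights as survey weights. Assuming a correct
model, that paper proves that the normalized weighted mean is asymptotically
normal around its own probability limit. It leaves open how logistic, linear
and design-based adjustment compare under misspecification, and what can be
guaranteed once the weights are made positive and raked.

This paper determines how far such guarantees can go. Theorem~\ref{thm:logit}
describes every possible pair of true mean and limiting logistic estimate. If
selection probabilities differ by a factor $\Gamma\le12.896\ldots$, these are
exactly the pairs possible for the unweighted mean, whatever the
misspecification. For larger $\Gamma$, the worst-case error in the odds grows
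like $\Gamma^2/\log^2\Gamma$. Theorem~\ref{thm:links} shows that replacing the
link in the estimating equations can reduce this order to $\Gamma^{3/2}$ and no
further, and it gives the sharp constant for a fixed link. To our knowledge,
neither the threshold nor the lower bound was known.

We then turn to the weights. Proposition~\ref{prop:weights} gives the exact
worst cases for linear weights and raking. Theorem~\ref{thm:ew} shows that a
bound on selection gives no nontrivial guarantee for either logistic weighting
procedure of \citet{Lee2026}, even under a correct model.

Section~1 continues with the selection model and two benchmarks. Section~2
defines the model-based estimators, and Section~3 states the theorems.
Section~4 compares the methods and gives a small example. Section~5 discusses
the scope of the findings. Appendix~A reduces our examples to categorical
variables, and Appendix~B gives the proofs.

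\subsection{Target Population and Selection Design}

Let $Y\in\{0,1\}$ be the outcome and $X\in\mathbb R^k$ the vector of weighting
variables, with first coordinate $1$. A \emph{configuration} is a pair of
distributions of $(X,Y)$ with the same finite support: $\pi$ for the
respondents and $q$ for the target population. We assume that the values of $X$
span $\mathbb R^k$ and that
\[
\theta=E_qY\in(0,1).
\]
The analyst samples from $\pi$ and knows the distribution of $X$ under $q$.

The ratio $r=q/\pi$ is inversely proportional to the selection probability. Let
$\CG$ be the class of configurations with
\[
\max r/\min r\le\Gamma .
\]
Neither $k$ nor the number of cells is restricted. Let $\CGo\subset\CG$ be the
subclass in which all coordinates of $X$ are $0$ or $1$ and selection is
\emph{ignorable}, meaning that $r$ depends on $X$ only. Throughout,
\[
K=\Gamma-1,\qquad \rho=r/\min r\in[1,\Gamma].
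\]

An estimate $t$ has \emph{absolute error} $|t-\theta|$ and \emph{odds error}
$\exp|\logit t-\logit\theta|$. The odds error is infinite if $t\notin(0,1)$.
For each method, $A(\Gamma)$ and $B(\Gamma)$ denote the suprema of the odds
error and the absolute error of its large-sample limit, over the configurations
in $\CG$ for which that limit is defined.

Write $\sigma(u)=1/(1+e^{-u})$ and $\odds(p)=p/(1-p)$. For $z>0$, the
difference $\sigma(u+z)-\sigma(u-z)$ is largest at $u=0$. Hence an estimate
with odds error $A$ satisfies
\begin{equation}
|t-\theta|\le h(A):=\frac{\sqrt A-1}{\sqrt A+1},
\qquad\text{with equality if }t+\theta=1.
\label{eq:h}
\end{equation}

\subsection{Unweighted and Raked Estimates}

The unweighted mean tends to $E_\pi Y$. Its worst-case errors are $\Gamma$ and
$h(\Gamma)$, which is the binary case of the bounds of \citet{AronowLee2013}.
No method has a smaller worst-case odds error over $\CG$. Indeed, if $X=1$ and
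$E_\pi Y=1/2$, the population odds may be either $\Gamma$ or $1/\Gamma$.

Raking multiplies positive starting weights $w^0(x)$ by $e^{x^\top\lambda}$,
where
\begin{equation}
E_\pi\bigl[\{w^0(X)e^{X^\top\lambda}-r\}X\bigr]=0.
\label{eq:rake}
\end{equation}
This equation has a unique solution, because $E_qX$ lies in the relative
interior of the convex hull of the cells. We write $\theta_\Rake$ for the
resulting weighted mean of $Y$ when $w^0=1$.

\section{Model-based Weighting Methods}

We define each method by its population equations. The estimator used in
practice replaces $\pi$ by the empirical distribution. Terms containing $r$ are
expectations of functions of $X$ under $q$, and so are known.

\subsection{Linear Regression Weights}

The weights of \citet{Gelman2007} for least squares are
$w^\Lin(x)=x^\top(E_\pi XX^\top)^{-1}E_qX$. They form the orthogonal projection
of $r$ onto the linear functions of $X$ in $L^2(\pi)$. Put
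$\theta_\Lin=E_\pi[w^\Lin Y]$.

\subsection{Logistic Poststratification and Its Equivalent Weights}

Suppose that the score equation
\begin{equation}
E_\pi[(Y-p)X]=0,\qquad p=\sigma(X^\top\beta),
\label{eq:score}
\end{equation}
has a solution, which is then unique. Logistic poststratification has the limit
\[
\theta_\LR=E_q\,p .
\]
We do not assume that $p=E_\pi[Y\mid X]$. With $v=p(1-p)$, the raw equivalent
weights are $w(x)=x^\top(E_\pi[vXX^\top])^{-1}E_q[vX]$
\citep{GiordanoEtAl2026,Lee2026}. In other words, $w$ is the linear function of
$X$ that solves
\begin{equation}
E_\pi[v(w-r)X]=0.
\label{eq:ew}
\end{equation}
When $E_\pi w\ne0$, the normalized weighted mean has the limit
$\theta_\EW=E_\pi[wY]/E_\pi w$.

\subsection{Adjustment of Nonpositive Weights}

For practical use, \citet{Lee2026} replaces every nonpositive raw weight by the
smallest positive one and takes the result as $w^0$ in \eqref{eq:rake}. We
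write $\theta_\AR$ for this adjusted and raked mean. We consider it only when
no raw weight is exactly zero, so that the procedure is continuous at $\pi$.

\subsection{Other Links and Estimating Equations}
\label{sec:links}

Let $\mu:\mathbb R\to(0,1)$ be a continuous increasing bijection, and let
$\psi:\mathbb R\to(0,\infty)$ be continuous. Consider the estimate
$E_q\,\mu(\eta)$, where
\begin{equation}
E_\pi\bigl[\psi(\eta)\{Y-\mu(\eta)\}X\bigr]=0,\qquad\eta=X^\top\beta.
\label{eq:general}
\end{equation}
Let $A_{\mu,\psi}(\Gamma)$ be the supremum of its odds error over $\CG$ and
over all solutions. We call the equations \emph{canonical} when $\psi=1$. They
are then the stationarity conditions of a strictly concave function and have at
most one solution. For a smooth link, maximum likelihood corresponds to
$\psi=\mu'/\{\mu(1-\mu)\}$.

\section{Worst-Case Properties}

\subsection{An inequality and an extremal design}

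Let $p\in(0,1)$ be any fitted probability and let $t=E_q\,p$. Suppose that
\[
a:b:c:d=E_q[Yp]:E_q[(1-Y)(1-p)]:E_q[(1-Y)p]:E_q[Y(1-p)].
\]
Then, with $N=a+b+c+d$,
\begin{equation}
\theta=\frac{a+d}{N},\qquad t=\frac{a+c}{N},\qquad
\frac{\odds(t)}{\odds(\theta)}=\frac{(a+c)(b+c)}{(a+d)(b+d)}.
\label{eq:table}
\end{equation}
A large upward error requires $c$ to be large while $a$ and $b$ stay small. The
first lemma shows that the logistic score equations limit this.

\begin{lemma}
\label{lem:key}
Let $\Gamma>1$, and let $(Y,p,\rho)$ have any joint law with $Y\in\{0,1\}$,
$0<p<1$, $1\le\rho\le\Gamma$ and $E(Y-p)=0$. Put $m=E[Y(1-p)]$ and
\[
(a,b,c,d)=\frac1m\,E\bigl[\rho\cdot\bigl(Yp,\ (1-Y)(1-p),\ (1-Y)p,\ Y(1-p)\bigr)\bigr].
\]
Then $d\ge1$, and $c=1+\tau K$ for some $\tau\in[0,1]$. If also
$E[(Y-p)\logit p]\ge0$, then
\begin{equation}
ab\ge\Gamma^\tau.
\label{eq:key}
\end{equation}
\end{lemma}

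When $\rho=1$, inequality \eqref{eq:key} says that $Y$ and $p$ have nonnegative
covariance. This is the nonnegativity of the coefficient of discrimination of
\citet{Tjur2009}. The new ingredient is the factor $\Gamma^\tau$. The second
lemma supplies designs that attain it.

\begin{lemma}
\label{lem:three}
Fix $(\mu,\psi)$ as in Section~\ref{sec:links} and $\Gamma\ge1$. Let
$\eta_1\ne\eta_2$, $0<\tau<1$ and $\eta_3=\tau\eta_1+(1-\tau)\eta_2$. Put
$\phi_j=1/\psi(\eta_j)$ and $o_j=\odds\mu(\eta_j)$. Some configuration in $\CG$
has a solution of \eqref{eq:general} for which \eqref{eq:table} holds with
\begin{equation}
a=\phi_3o_3,\quad
b=\frac{\tau\Gamma\phi_1}{o_1}+\frac{(1-\tau)\phi_2}{o_2},\quad
c=\tau\Gamma\phi_1+(1-\tau)\phi_2,\quad
d=\phi_3 .
\label{eq:three}
\end{equation}
There is also a \emph{mirrored} configuration, for which the same holds with
$1/o_j$ in place of $o_j$ and $(1-\theta,1-t)$ in place of $(\theta,t)$. In
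both cases, $(\theta,t)$ is a limit of pairs attained in $\CGo$.
\end{lemma}

\subsection{Exact error of logistic poststratification}

Let $\omega=0.27846\ldots$ solve $\omega e^\omega=1/e$, and put
\[
\Gamma_*=\omega^{-2}=12.896\ldots .
\]
Let $\RG$ be the set of pairs $(\theta,\theta_\LR)$ attained in $\CG$. It
contains every pair $(\theta,\theta)$ with $0<\theta<1$, and it is invariant
under $(\theta,t)\mapsto(1-\theta,1-t)$. It therefore suffices to describe the
pairs with $t>\theta$.

\begin{theorem}
\label{thm:logit}
Let $\Gamma>1$.
\begin{enumerate}
\item[(i)] A pair with $0<\theta<t<1$ belongs to $\RG$ if and only if, for some
$\tau\in(0,1]$,
\begin{equation}
\left(\frac{\tau K\theta}{t-\theta}-1\right)_{\!+}
\left(\frac{\tau K(1-t)}{t-\theta}-1\right)_{\!+}\ge\Gamma^\tau .
\label{eq:region}
\end{equation}
\item[(ii)] The worst-case odds error is
\begin{equation}
\boxed{
A_\LR(\Gamma)=
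\begin{cases}
\Gamma, & \Gamma\le\Gamma_*,\\[4pt]
\left\{1+\dfrac{2\omega(\Gamma-1)}{\log\Gamma}\right\}^2, & \Gamma>\Gamma_*.
\end{cases}}
\label{eq:main}
\end{equation}
It exceeds $\Gamma$ whenever $\Gamma>\Gamma_*$. Moreover,
$B_\LR(\Gamma)=h\{A_\LR(\Gamma)\}$. Both suprema are the same over $\CGo$ as
over $\CG$.
\end{enumerate}
\end{theorem}

\begin{remark}[Interpretation of the threshold]
An intercept-only model returns the unweighted mean, so $\RG$ contains every
pair with odds error at most $\Gamma$. For $\Gamma\le\Gamma_*$ it contains
nothing else. The usual sensitivity interval, obtained by multiplying and
dividing the estimated odds by $\Gamma$, then remains valid in the large-sample
limit after any logistic adjustment with an intercept. Above the threshold it
can fail, even when selection is ignorable.
\end{remark}

\subsection{A lower bound for other links}

One might hope that the amplification is peculiar to the logistic link. The
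next theorem shows that another link can reduce it but cannot remove it.

\begin{theorem}
\label{thm:links}
Let $(\mu,\psi)$ be as in Section~\ref{sec:links}.
\begin{enumerate}
\item[(i)] For every $\Gamma>1$ and every $\mu$,
\[
A_{\mu,1}(\Gamma)\ge\frac{(\Gamma+3)(\sqrt\Gamma+1)}{8}.
\]
The right side exceeds $\Gamma$ when $\Gamma>21+12\sqrt3=41.78\ldots$.
\item[(ii)] For every fixed pair $(\mu,\psi)$,
\begin{equation}
\boxed{\limsup_{\Gamma\to\infty}\frac{A_{\mu,\psi}(\Gamma)}{\Gamma^{3/2}}\ge\frac14 .}
\label{eq:quarter}
\end{equation}
If $\psi=1$, the same holds for the lower limit. If
$\sup\psi/\inf\psi=\infty$, then $A_{\mu,\psi}(\Gamma)=\infty$ for all
$\Gamma\ge1$.
\item[(iii)] For $\mu_2(\eta)=\frac12\{1+\eta/\sqrt{4+\eta^2}\}$,
\[
\lim_{\Gamma\to\infty}\frac{A_{\mu_2,1}(\Gamma)}{\Gamma^{3/2}}=\frac14 .
\]
\end{enumerate}
The lower bounds also hold over $\CGo$.
\end{theorem}

\begin{remark}[Particular links]
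Part~(i) allows the link to be chosen with knowledge of $\Gamma$. The function
$\mu_2$ is a rescaled Student $t_2$ distribution function, known in
classification as the canonical link of the boosting loss \citep{BujaEtAl2005}.
For probit maximum likelihood, $\psi$ is unbounded and the solution is unique.
Its worst-case odds error is thus infinite even for a representative sample.
\end{remark}

\subsection{Linear weights and raking}

\begin{proposition}
\label{prop:weights}
For every $\Gamma>1$, we have $A_\Lin(\Gamma)=A_\Rake(\Gamma)=\infty$ and
\[
B_\Rake(\Gamma)=h(\Gamma),\qquad
B_\Lin(\Gamma)=
\begin{cases}
h(\Gamma),&\Gamma\le9,\\
(\sqrt\Gamma+1)/8,&\Gamma>9.
\end{cases}
\]
These suprema are the same over $\CGo$.
\end{proposition}

\subsection{Logistic equivalent weights}

The raw equivalent weights are derivatives of an estimator that obeys
\eqref{eq:main}. Nevertheless, the means formed from them obey no such bound.

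\begin{theorem}
\label{thm:ew}
Let $\Gamma>1$ and $0<\delta<1$. Each of the following occurs for some
configuration in $\CGo$ in which the logistic model is correct, $E_\pi w>0$ and
$|E_\pi Y-\theta|<\delta$:
\begin{enumerate}
\item[(i)] $\theta<\delta$ and $\theta_\EW>1/\delta$;
\item[(ii)] $\theta<\delta$ and $\theta_\AR>1-\delta$.
\end{enumerate}
Consequently, $B_\EW(\Gamma)=\infty$ and $B_\AR(\Gamma)=1$.
\end{theorem}

\begin{remark}[Centering of the confidence interval]
These configurations satisfy the assumptions of Theorem~2 of \citet{Lee2026},
and in each of them $\theta_\LR=\theta$. There is no contradiction, since that
theorem is centered at $\theta_\EW$. Part~(i) shows that the center cannot be
moved to $\theta$: in that example, the probability that the Wald interval
covers $\theta$ tends to zero.
\end{remark}

\subsection{Finite samples and multilevel models}

Lemma~\ref{lem:key} needs only an inequality in the direction of the fitted
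predictor, and shrinkage preserves it. Call $g:\mathbb R^k\to[0,\infty]$ a
\emph{shrinkage prior} if it is measurable, does not depend on the intercept,
and satisfies $g(u\beta)\ge g(\beta)$ for $0<u\le1$. Examples are the flat,
ridge and lasso priors, and any mixture of centered normal densities for the
remaining coefficients. The last example covers multilevel models with unknown
variance components.

Let $L(\beta)$ be the logistic likelihood of $n$ independent draws from $\pi$.
A \emph{mode estimate} is $E_q\,\sigma(X^\top\hat\beta)$, where $\hat\beta$
maximizes $Lg$ and $0<g(\hat\beta)<\infty$. The \emph{posterior mean estimate}
is the average of $E_q\,\sigma(X^\top\beta)$ under the density proportional to
$Lg$, when $0<\int Lg<\infty$.

\begin{theorem}
\label{thm:finite}
There is an absolute constant $C$ with the following property. Take $\Gamma>1$,
$0<\delta<1$ and a configuration in $\CG$, where the values of $X$ need not
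span $\mathbb R^k$. With probability at least $1-\delta$, every mode or
posterior mean estimate $\hat\theta$ that exists, for every shrinkage prior,
satisfies
\[
\inf_{(\theta',t')\in\RG}\bigl\{|\theta-\theta'|+|\hat\theta-t'|\bigr\}
\le\varepsilon_n:=C\,\Gamma\sqrt{\frac{k+\log(1/\delta)}{n}}.
\]
In particular, $|\hat\theta-\theta|\le B_\LR(\Gamma)+\varepsilon_n$.
\end{theorem}

The bound involves neither the number of cells nor the size of the
coefficients. It therefore applies when most cells contain no respondents.

\section{Results}

\subsection{Comparison of the Methods}

Table~\ref{tab:compare} collects the exact values. Logistic poststratification
is the only adjustment listed whose odds error is bounded, which matters most
for rare outcomes. On the absolute scale it ties with raking up to $\Gamma_*$,
and raking is better beyond that point.

\begin{table}[H]
\centering
\caption{Worst-case large-sample errors for $\Gamma>1$}
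\label{tab:compare}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\toprule
Method & Odds error & Absolute error\\
\midrule
Unweighted & $\Gamma$ & $h(\Gamma)$\\
Raking & $\infty$ & $h(\Gamma)$\\
Linear weights & $\infty$ & $h(\Gamma)$ up to $9$, then $(\sqrt\Gamma+1)/8$\\
Logistic poststratification & $A_\LR(\Gamma)$ in \eqref{eq:main} & $h\{A_\LR(\Gamma)\}$\\
Logistic equivalent weights & $\infty$ & $\infty$\\
\quad adjusted and raked & $\infty$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

Amplification sets in slowly. At $\Gamma=25$, $100$ and $1000$, formula
\eqref{eq:main} gives odds errors of about $26.5$, $168$ and $6650$.

\subsection{Application to a Two-by-Two Table}

Two binary variables with an omitted interaction already produce amplification.
In Table~\ref{tab:example}, selection is ignorable and $\Gamma=81$.

\begin{table}[H]
\centering
\caption{A main-effects fit that amplifies selection bias}
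\label{tab:example}
\begin{tabular}{lcccc}
\toprule
Cell & $(0,0)$ & $(0,1)$ & $(1,0)$ & $(1,1)$\\
\midrule
Outcome & 0 & 1 & 1 & 0\\
Relative sample size & 27 & 27 & 27 & 7\\
Relative population size & 27 & 27 & 27 & 567\\
Fitted probability & $1/4$ & $3/4$ & $3/4$ & $27/28$\\
\bottomrule
\end{tabular}
\end{table}

The fitted odds are $1/3,3,3,27$, so they follow a main-effects model. The
residual totals are $(27/4)(-1,1,1,-1)$, so the score equations hold. The
population mean is $1/12$, whereas the logistic estimate is $11/12$. The odds
error is $121$. This exceeds $\Gamma$ and is close to the maximum
$A_\LR(81)\approx124$.

\section{Discussion}

\subsection{Key Findings}

Logistic poststratification has a guarantee that needs neither a correct model
nor ignorable selection. Up to $\Gamma_*$, its worst-case odds error is the
smallest that any method can have over $\CG$. Beyond $\Gamma_*$ it loses this
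property, and beyond $41.79$ every link with canonical equations does so too.

The estimator and the means formed from its equivalent weights behave very
differently. Raking from equal weights never has absolute error above
$h(\Gamma)$, which is small when $\Gamma$ is near one. Raking from the adjusted
equivalent weights can have error near one at the same $\Gamma$.

\subsection{Limitations}

First, these are worst-case statements about the overall mean. They do not rank
the methods in a given survey, and they do not cover subgroup means. The
examples behind Theorem~\ref{thm:ew} use many variables and fitted
probabilities close to $0$ and $1$.

Second, Theorem~\ref{thm:links} concerns estimates of the form
\eqref{eq:general}. It does not apply to full poststratification, which is
consistent under ignorable selection but needs respondents in every cell. If a
noncanonical equation has several roots, the theorem refers to the worst one.

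Third, Theorem~\ref{thm:finite} assumes independent sampling, known population
cell proportions and a flat prior on the intercept.

\subsection{Future Research}

Two constants remain open for canonical equations when the link may depend on
$\Gamma$. The supremum of the values of $\Gamma$ at which some link has
worst-case odds error $\Gamma$ lies between $12.89$ and $41.79$. The best
asymptotic coefficient of $\Gamma^{3/2}$ lies between $1/8$ and $1/4$. It would
also be useful to find the analogue of \eqref{eq:main} for multinomial
outcomes.

\appendix

\section{Supplementary Reduction to Categorical Variables}
\label{app:cat}

Our examples have $X=(1,U)$ for a scalar $U$ with at least three values, and
their selection is ignorable. Suppose that an affine change of scale makes all
values of $U$ rational. We show that the example can then be realized in
$\CGo$ with the same mean and the same estimates.

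After a further affine change, $U$ takes integer values with minimum $0$ and
maximum $J$. Under both $\pi$ and $q$, given $(U,Y)$, let $Z\in\{0,1\}^J$ be
uniform among the vectors with $\sum_jZ_j=U$. Replace $X$ by $(1,Z)$. The ratio
$r$ is unchanged. The support of $Z$ contains $0$ and all vectors with some
fixed number of ones strictly between $0$ and $J$. Hence the values of $(1,Z)$
span $\mathbb R^{J+1}$.

Every affine function of $U$ is affine in $Z$, and for any function $f$,
\[
E_\pi[f(U,Y)Z_j]=E_\pi[f(U,Y)U]/J .
\]
Each of \eqref{eq:rake}--\eqref{eq:general}, and the normal equation for
$w^\Lin$, has the form $E_\pi[fX]=0$. A solution for $(1,U)$ therefore gives a
solution for $(1,Z)$ with the same fitted values or weights. The smallest
positive raw weight is also the same, and a correct model remains correct.

\section{Proofs}

We use the following fact several times. The derivative of $z/(1+e^z)$ has the
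sign of $1-(z-1)e^z$. So this function increases strictly up to $z=1+\omega$
and decreases strictly afterwards. Since $e^{1+\omega}=1/\omega$,
\begin{equation}
\max_z\frac{z}{1+e^z}=\omega,\qquad\text{attained at }
z=1+\omega=\tfrac12\log\Gamma_* .
\label{eq:omega}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:key}}

\begin{proof}
The condition $E(Y-p)=0$ gives $E[(1-Y)p]=m$, and $m>0$ because $0<p<1$. Thus
\[
E_1f=\frac{E[Y(1-p)f]}{m},\qquad E_0f=\frac{E[(1-Y)pf]}{m}
\]
are expectations under probability measures. With $o=\odds(p)$,
\begin{equation}
a=E_1[\rho o],\qquad b=E_0[\rho/o],\qquad c=E_0\rho,\qquad d=E_1\rho .
\label{eq:residual}
\end{equation}
Write $\rho=1+K\xi$ with $0\le\xi\le1$. Then $d\ge1$ and $c=1+\tau K$, where
$\tau=E_0\xi$.

Now let $\eta=\log o$ and assume $E[(Y-p)\eta]\ge0$. By \eqref{eq:omega},
$(Y-p)\eta\le\omega$, so this variable is integrable. Hence $\eta$ is
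integrable under $E_0$ and $E_1$, and the assumption reads $E_1\eta\ge E_0\eta$.
Concavity of the logarithm gives $\log\rho\ge\xi\log\Gamma\ge0$. By Jensen's
inequality,
\[
\log a\ge E_1\eta,\qquad
\log b\ge E_0\log\rho-E_0\eta\ge\tau\log\Gamma-E_0\eta .
\]
Adding the two inequalities proves \eqref{eq:key}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:three}}

\begin{proof}
Let $X=(1,U)$ and $p_j=\mu(\eta_j)$. Take the following three cells, with $q$
proportional to $\rho\pi$:
\[
\begin{array}{c|ccc}
U & \eta_1 & \eta_2 & \eta_3\\ \hline
Y & 0 & 0 & 1\\
\pi\ \propto & \tau\phi_1/p_1 & (1-\tau)\phi_2/p_2 & \phi_3/(1-p_3)\\
\rho & \Gamma & 1 & 1
\end{array}
\]
At $\beta=(0,1)$, the cell totals of $\psi(\eta)\{Y-\mu(\eta)\}$ are
proportional to $(-\tau,-(1-\tau),1)$. This vector is orthogonal to $(1,1,1)$
and to $(\eta_1,\eta_2,\eta_3)$, so \eqref{eq:general} holds. Computing the four
expectations under $q$ gives \eqref{eq:three}. For the mirrored configuration,
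exchange $Y$ with $1-Y$ and $p_j$ with $1-p_j$.

The three values of $U$ are distinct, so selection is ignorable. If $\tau$ is
rational, Appendix~\ref{app:cat} applies. For other $\tau$, the last claim
follows because \eqref{eq:three} is continuous in $\tau$ for fixed $\eta_1$ and
$\eta_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:logit}}

\begin{proof}
\emph{Necessity in (i).} Equation \eqref{eq:score} gives $E_\pi(Y-p)=0$ and
$E_\pi[(Y-p)\logit p]=0$, so Lemma~\ref{lem:key} applies. By \eqref{eq:table},
\[
0<t-\theta=\frac{c-d}{N}\le\frac{\tau K}{N}.
\]
Thus $\tau>0$, and
\[
\frac{\tau K\theta}{t-\theta}\ge N\theta=a+d\ge a+1,\qquad
\frac{\tau K(1-t)}{t-\theta}\ge N(1-t)=b+d\ge b+1 .
\]
Now \eqref{eq:key} gives \eqref{eq:region}.

\emph{Sufficiency in (i).} Both sides of \eqref{eq:region} are continuous in
$\tau$, and the inequality fails at $\tau=0$. So if it holds somewhere, it
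holds with equality at some $\tau\in(0,1]$. Call the two factors $a$ and $b$.
They are positive, $ab=\Gamma^\tau$, and $a+b+2+\tau K=\tau K/(t-\theta)$. It
follows that $(\theta,t)$ is given by \eqref{eq:table} with
\begin{equation}
ab=\Gamma^\tau,\qquad c=1+\tau K,\qquad d=1 .
\label{eq:normal}
\end{equation}
Every positive quadruple of this form is attained. If $\tau<1$, apply
Lemma~\ref{lem:three} with $\mu=\sigma$, $\psi=1$, $o_1=\Gamma/b$ and
$o_2=1/b$. Then $o_3=\Gamma^\tau/b=a$, and \eqref{eq:three} returns the
required quadruple. If $\tau=1$, take $X=1$, $\odds(E_\pi Y)=a$, and
$\rho=\Gamma^{1-Y}$.

\emph{Part (ii).} By symmetry and the preceding step, we must maximize the odds
ratio in \eqref{eq:table} subject to \eqref{eq:normal}. That ratio is
\[
\frac{(a+c)(b+c)}{(a+1)(b+1)}=c+\frac{(c-1)(c-ab)}{1+a+b+ab}.
\]
Convexity gives $ab=\Gamma^\tau\le1+\tau K=c$. For fixed $\tau$, the ratio is
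therefore largest when $a+b$ is smallest, that is, when $a=b=\Gamma^{\tau/2}$.
Hence
\[
A_\LR(\Gamma)
=\max_{0<\tau\le1}\left(1+\frac{\tau K}{1+\Gamma^{\tau/2}}\right)^2
=\left(1+\frac{2K}{\log\Gamma}\,
\max_{0<z\le\frac12\log\Gamma}\frac{z}{1+e^z}\right)^2 .
\]
The value at $\tau=1$ is $\Gamma$. By \eqref{eq:omega}, this is the maximum
when $\Gamma\le\Gamma_*$. Otherwise the unique maximizer is $z=1+\omega$, which
gives \eqref{eq:main} and a value strictly above $\Gamma$.

When $a=b$ we have $t+\theta=1$, so \eqref{eq:h} gives the formula for $B_\LR$.
The maximum over $(0,1]$ equals the supremum over $(0,1)$. The claim about
$\CGo$ thus follows from Lemma~\ref{lem:three}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:links}}

\begin{proof}
All lower bounds come from Lemma~\ref{lem:three}, and so they hold over $\CGo$.

\emph{Part (i).} Choose $\eta_1,\eta_2,\eta_3$ so that
$(o_1,o_2,o_3)=(\Gamma^{1/2},\Gamma^{-1/2},1)$. Since $\mu$ is increasing,
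$\eta_3=\tau\eta_1+(1-\tau)\eta_2$ for some $\tau\in(0,1)$. If $\tau<1/2$,
exchange $\eta_1$ and $\eta_2$ and use the mirrored configuration. This
replaces $\tau$ by $1-\tau$ and leaves the three odds in \eqref{eq:three} as
they were. We may thus assume $\tau\ge1/2$. Then $a=d=1$, $b=\sqrt\Gamma$ and
$c\ge(\Gamma+1)/2$, so the odds error is at least
\[
\frac{\frac12(\Gamma+3)\cdot\frac12(\sqrt\Gamma+1)^2}{2(\sqrt\Gamma+1)}
=\frac{(\Gamma+3)(\sqrt\Gamma+1)}8 .
\]
With $s=\sqrt\Gamma$, this exceeds $\Gamma$ by $(s-1)(s^2-6s-3)/8$, which is
positive for $s>3+2\sqrt3$.

\emph{Part (ii).} Write $A=A_{\mu,\psi}$ and $\phi=1/\psi$. The odds error in
\eqref{eq:table} is at least
\begin{equation}
\max\left\{\frac{c}{a+d},\ \frac{c^2}{(a+d)(b+d)}\right\}.
\label{eq:two}
\end{equation}
For the first term, use $(b+c)/(b+d)\ge1$ if $c\ge d$. If $c<d$, that term is
below $1$ and the claim is trivial.

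Take $\Gamma=1$, $\tau=1/2$, any $\eta_1\ne\eta_3$, and
$\eta_2=2\eta_3-\eta_1$. The first term of \eqref{eq:two}, for the
configuration and its mirror, gives
\[
A(1)\ge\frac{\phi(\eta_1)}{2\phi(\eta_3)}\max\{1-\mu(\eta_3),\mu(\eta_3)\}
\ge\frac{\phi(\eta_1)}{4\phi(\eta_3)} .
\]
Since $A$ is nondecreasing, it is identically infinite if
$\sup\psi/\inf\psi=\infty$.

Suppose instead that $\phi$ is bounded away from $0$ and $\infty$. Fix real
numbers $u_-$ and $u_+$, and put
\[
m_-=\frac{\phi(u_-)}{1-\mu(u_-)},\qquad m_+=\frac{\phi(u_+)}{\mu(u_+)} .
\]
For large $H$, put $\phi_\pm=\phi(\pm H)$ and
\[
x=\odds\mu(H),\qquad y=\frac1{\odds\mu(-H)},\qquad
\Gamma_1=xy\,\frac{\phi_-}{\phi_+},\qquad
\Gamma_2=xy\,\frac{\phi_+}{\phi_-}.
\]
These four quantities tend to infinity with $H$. Apply Lemma~\ref{lem:three}
with $\Gamma_1$ and $(\eta_1,\eta_2,\eta_3)=(H,-H,u_-)$. Then $\tau\to1/2$, $d$
is fixed, and
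\[
a+d=m_-,\qquad b=\phi_-y\to\infty,\qquad c\ge\tau\Gamma_1\phi_+ .
\]
Apply the mirrored version with $\Gamma_2$ and $(-H,H,u_+)$ in the same way.
The second term of \eqref{eq:two} gives
\[
A(\Gamma_1)\ge\{1-o(1)\}\frac{\Gamma_1^2\phi_+^2}{4m_-\phi_-y},\qquad
A(\Gamma_2)\ge\{1-o(1)\}\frac{\Gamma_2^2\phi_-^2}{4m_+\phi_+x}.
\]
Since $\sqrt{\Gamma_1\Gamma_2}=xy$,
\[
\frac{A(\Gamma_1)}{\Gamma_1^{3/2}}\cdot\frac{A(\Gamma_2)}{\Gamma_2^{3/2}}
\ge\{1-o(1)\}\frac{\phi_+\phi_-}{16\,m_+m_-}.
\]
Let $\ell_\pm=\liminf_{\eta\to\pm\infty}\phi(\eta)$. The square of the upper
limit in \eqref{eq:quarter} is thus at least $\ell_+\ell_-/(16m_+m_-)$. Now let
$u_\pm\to\pm\infty$ along sequences for which $m_\pm\to\ell_\pm$. This proves
\eqref{eq:quarter}. If $\psi=1$, then $\Gamma_1=\Gamma_2=xy$ takes every
sufficiently large value as $H$ increases, so the bound holds for the lower
limit.

\emph{Part (iii).} By part~(ii), only the upper bound remains. Since
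$\mu_2(-\eta)=1-\mu_2(\eta)$, it suffices to bound $\odds(t)/\odds(\theta)$.
Use the notation of the proof of Lemma~\ref{lem:key} up to \eqref{eq:residual},
with $\rho=\Gamma\xi+(1-\xi)$ and $\tau=E_0\xi$. For this link, the linear
predictor equals $o^{1/2}-o^{-1/2}$. By \eqref{eq:general}, it has the same
mean under $E_0$ and $E_1$. Therefore
\begin{equation}
E_0o^{1/2}-E_0o^{-1/2}\le E_1o^{1/2}\le\sqrt a .
\label{eq:t2}
\end{equation}
Split $b=b_1+b_2$, where $b_1=\Gamma E_0[\xi/o]$ and $b_2=E_0[(1-\xi)/o]$.
H\"older's inequality, applied to $\xi=(\xi o^{1/2})^{2/3}(\xi/o)^{1/3}$, gives
\[
\tau^{3/2}\sqrt\Gamma\le\sqrt{b_1}\,E_0o^{1/2}.
\]
The Cauchy--Schwarz inequality, applied to $\xi o^{-1/2}$ and to
$(1-\xi)o^{-1/2}$, gives
\[
E_0o^{-1/2}\le\sqrt{b_1/\Gamma}+\sqrt{(1-\tau)b_2}.
\]
Combining these bounds with \eqref{eq:t2} and $\sqrt{b_1b_2}\le b/2$ yields
\[
\tau^{3/2}\sqrt\Gamma\le\sqrt{ab}+\frac{b}{\sqrt\Gamma}+\frac b2\sqrt{1-\tau}.
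\]
Put $P=(1+a)(1+b)$ and $\zeta=\tau^2\sqrt\Gamma/P$. Multiply the last display
by $\sqrt\tau/P$ and use $\sqrt{\tau(1-\tau)}\le1/2$ to get
\[
\zeta\le\sqrt{\tau/P}+\Gamma^{-1/2}+\tfrac14 .
\]
In particular, $\zeta\le9/4$. Since $P\ge1$, we have
$\sqrt{\tau/P}\le(\tau^2/P)^{1/4}=\zeta^{1/4}\Gamma^{-1/8}$. Thus
$\zeta\le\frac14+3\Gamma^{-1/8}$. Finally, $d\ge1$ and $c=1+\tau K$ give
\[
\frac{\odds(t)}{\odds(\theta)}
\le\left(1+\frac{\tau K}{1+a}\right)\left(1+\frac{\tau K}{1+b}\right)
\le2\Gamma+\zeta\,\Gamma^{3/2}
\le\tfrac14\Gamma^{3/2}+5\Gamma^{11/8}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:weights}}

\begin{proof}
\emph{Odds errors.} Fix an integer $L>1/K$. Let $U$ take the values $(0,1,-L)$
with $\pi$-masses $(\frac12,\frac12-\epsilon,\epsilon)$ and
$\rho=(1,\Gamma,1)$. Let $Y=1$ exactly when $U=-L$. At $\epsilon=0$, the
equations for both sets of weights are nonsingular and are solved by
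interpolating $r$ at $0$ and $1$. So, as $\epsilon\to0$, the linear weights
tend to $2(1+Ku)/(1+\Gamma)$ and the raking weights tend to
$2\Gamma^u/(1+\Gamma)$. Hence $\theta_\Lin<0$ for small $\epsilon$, and the
odds error of raking tends to $\Gamma^L$. Since $L$ is arbitrary, both suprema
are infinite. Appendix~\ref{app:cat} applies to these examples.

\emph{Absolute error of raking.} In this step, $w=e^{X^\top\lambda}$ denotes
the raking weights. The error is at most
\[
T=E_\pi(w-r)_+=E_\pi(r-w)_+ .
\]
Suppose $T>0$. Let $E_+$ and $E_-$ be expectations under the $\pi$-densities
$(w-r)_+/T$ and $(r-w)_+/T$. Equation \eqref{eq:rake} gives
$E_+\log w=E_-\log w$. With $z=|\log(w/r)|$, it follows that
\[
E_+z+E_-z=E_-\log r-E_+\log r\le\log\Gamma .
\]
The function $\kappa(z)=1/(e^z-1)$ is convex and decreasing on $(0,\infty)$. We
have $r=(w-r)\kappa(z)$ where $w>r$, and $r=(r-w)\{1+\kappa(z)\}$ where $w<r$.
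By Jensen's inequality,
\[
1=E_\pi r\ge T\{1+E_+\kappa(z)+E_-\kappa(z)\}
\ge T\{1+2\kappa(\tfrac12\log\Gamma)\}=T/h(\Gamma).
\]
For equality, let $U\in\{0,1,2\}$ be symmetric about $1$, and let $Y=1$ exactly
when $U=1$. Take $\odds(E_\pi Y)=\Gamma^{-1/2}$ and $\rho=\Gamma^Y$. Then
$w=1$, the error is $h(\Gamma)$, and Appendix~\ref{app:cat} applies.

\emph{Absolute error of linear weights.} Replacing $Y$ by $1-Y$ reverses the
sign of the error, so we bound $\theta-\theta_\Lin$ from above. Write
$\rho=1+K\xi$, $\alpha=E_\pi\xi$ and $y=E_\pi Y$. Let $\Pi$ project $L^2(\pi)$
onto the orthogonal complement of the linear functions of $X$. Then
\[
\theta-\theta_\Lin=\frac{K}{1+K\alpha}\langle\xi-\alpha,\ \Pi(Y-y)\rangle .
\]
Because $2\Pi-I$ is an isometry,
$2\langle f,\Pi g\rangle\le\|f\|\|g\|+\langle f,g\rangle$ for all $f$ and $g$.
(This is the usual proof of Buzano's inequality.) Also,
$\operatorname{var}\xi\le\alpha(1-\alpha)$ and $E_\pi[\xi Y]\le\min(\alpha,y)$.
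Hence
\begin{equation}
\theta-\theta_\Lin\le\frac{K\,G(\alpha,y)}{2(1+K\alpha)},\qquad
G(\alpha,y)=\sqrt{\alpha(1-\alpha)y(1-y)}+\min(\alpha,y)-\alpha y .
\label{eq:lin}
\end{equation}

Since $G(1-\alpha,1-y)=G(\alpha,y)$, we may take $0<\alpha\le1/2$ when
maximizing the bound. Then $G$ increases in $y$ on $[0,\alpha]$. On
$[\alpha,1]$ it agrees with the concave function
\[
\frac\alpha2+\alpha\left(\frac12-y\right)+\sqrt{\alpha(1-\alpha)}\sqrt{y(1-y)}.
\]
By Cauchy--Schwarz, the maximum of this function over $[0,1]$ is
$(\alpha+\sqrt\alpha)/2$, at $y=(1-\sqrt\alpha)/2$. That point lies in
$[\alpha,1]$ exactly when $\alpha\le1/4$.

If $\alpha\ge1/4$, the best choice is thus $y=\alpha$. The bound is then
$\Gamma\alpha/(1+K\alpha)-\alpha$, which is at most $h(\Gamma)$ by
\eqref{eq:h}. If $s=\sqrt\alpha\le1/2$, the best bound is
\[
\frac{K(s^2+s)}{4(1+Ks^2)} .
\]
Its derivative has the sign of $1+2s-Ks^2$. So it increases up to
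$s=1/(\sqrt\Gamma-1)$, where it equals $(\sqrt\Gamma+1)/8$, and then decreases.
For $\Gamma\le9$, its maximum on $[0,1/2]$ is at $s=1/2$, which the first case
covers. For $\Gamma>9$, the maximum is $(\sqrt\Gamma+1)/8$, and this exceeds
$h(\Gamma)$ because $(\sqrt\Gamma-3)^2>0$. This proves the upper bound.

For sharpness, let $0<\alpha<y<1/2$. Take three cells with masses
$(\alpha,y-\alpha,1-y)$, on which $(\xi,Y)$ equals $(1,1)$, $(0,1)$ and
$(0,0)$. Let $f$ and $g$ be $\xi$ and $Y$ standardized to mean zero and
variance one, and put $U=f-g$. The variances of $\xi$ and $Y$ differ, so $U$
takes three distinct values and selection is ignorable. The range of $\Pi$ is
spanned by $f+g$. Hence $2\langle f,\Pi g\rangle=1+\langle f,g\rangle$, and
\eqref{eq:lin} is an equality. For $\Gamma>9$, take
$\sqrt\alpha=1/(\sqrt\Gamma-1)$ and $y=(1-\sqrt\alpha)/2$. For $\Gamma\le9$,
take $\alpha=1/(\sqrt\Gamma+1)$ and let $y\downarrow\alpha$. The error is
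continuous in the values of $U$, so we may approximate them by rationals and
use Appendix~\ref{app:cat}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ew}}

\begin{proof}
Fix rational numbers $0<\epsilon<\delta/4$ and $m>0$. Put
$M=(m+1-3\epsilon)/\epsilon$, so that $M>1$ and
\[
-(1-2\epsilon)+\epsilon+\epsilon M=m .
\]
For an integer $L\ge2$, let $X=(1,U)$ and $\Pr(Y=1\mid U)=\sigma(U)$, with the
following cells:
\[
\begin{array}{c|ccccc}
U & -L & 0 & 1 & L & ML\\ \hline
\pi & (1-\frac1L)(1-2\epsilon) & \frac1{2L} & \frac1{2L}
 & (1-\frac1L)\epsilon & (1-\frac1L)\epsilon\\[2pt]
\rho & 1 & 1 & \Gamma & 1 & 1
\end{array}
\]
The model is correct and selection is ignorable. By Appendix~\ref{app:cat}, the
example can be realized in $\CGo$. Let $L\to\infty$. Then $E_\pi\rho\to1$, both
$\theta$ and $E_\pi Y$ tend to $2\epsilon<\delta$, and $E_q[U/L]\to m$.

Multiply the linear system \eqref{eq:ew} by $2L$. The cells $0$ and $1$ then
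have the fixed positive weights $v(0)$ and $v(1)$. The other three cells
contribute $O(L^3e^{-L})$ to each entry. The intercept and slope of $w$
therefore converge to those of the line through $(0,1)$ and $(1,\Gamma)$,
namely $1$ and $K$. On the five cells,
\begin{equation}
\frac{w}{KL}\to(-1,\,0,\,0,\,1,\,M).
\label{eq:wlimit}
\end{equation}

\emph{Part (i).} By \eqref{eq:wlimit}, $E_\pi w/(KL)\to m>0$ and
$E_\pi[wY]/(KL)\to\epsilon(1+M)$. Hence
\[
\theta_\EW\to1+\frac{1-2\epsilon}{m}.
\]
Choose $m$ small and then $L$ large.

\emph{Part (ii).} Take $m=2$, so that $1<m<M$. For large $L$, the raw weight is
negative at $-L$ and positive elsewhere. The negative weight is replaced by
$w(0)$, which tends to $1$. The starting masses $\nu_s=\pi_sw^0_s/(KL)$ and the
rescaled positions $V_s=U_s/L$ thus satisfy
\[
\nu\to(0,0,0,\epsilon,\epsilon M),\qquad V\to(-1,0,0,1,M).
\]
After rescaling $\lambda$, the raking equation is
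\[
\sum_s\nu_se^{\lambda_0+\lambda_1V_s}(1,V_s)=(1,E_qV).
\]
Its limit asks for an exponential tilt with mean $2$ of a measure on $\{1,M\}$.
Since $1<2<M$, the limiting equation has a solution with nonsingular Jacobian.
By the implicit function theorem and uniqueness, $(\lambda_0,\lambda_1)$
converges to that solution. The raked mass of the first three cells therefore
tends to zero. On the other two cells $\sigma(U)\to1$, so $\theta_\AR\to1$.

Raked weights are positive and have mean one, so $B_\AR(\Gamma)\le1$. The final
assertions follow by letting $\delta\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

\begin{proof}
The necessity argument for Theorem~\ref{thm:logit} used only the hypotheses of
Lemma~\ref{lem:key}. Those hypotheses are invariant under
$(Y,p)\mapsto(1-Y,1-p)$. Hence any law satisfying them has
\begin{equation}
\left(\frac{E[\rho Y]}{E\rho},\ \frac{E[\rho p]}{E\rho}\right)\in\RG .
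\label{eq:member}
\end{equation}
Condition on the data. Draw $i$ uniformly from $\{1,\ldots,n\}$. Independently,
draw $\beta$ from the posterior, or set $\beta=\hat\beta$ for a mode estimate.
Consider the law of $(Y_i,p_i,\rho_i)$, where $p_i=\sigma(X_i^\top\beta)$. Put
\[
S(\beta)=\sum_{i=1}^n(Y_i-p_i)X_i^\top\beta
=\frac{\partial}{\partial u}\log L(u\beta)\Big|_{u=1}.
\]

\emph{Modes.} Varying the intercept gives $\sum_i(Y_i-p_i)=0$. For $0<u\le1$,
\[
L(u\hat\beta)g(\hat\beta)\le L(u\hat\beta)g(u\hat\beta)\le L(\hat\beta)g(\hat\beta).
\]
Thus $S(\hat\beta)\ge0$, and \eqref{eq:member} holds.

\emph{Posterior means.} Let $e_1$ be the intercept direction. Translation
invariance of $g$ gives $E[L(\beta+ue_1)/L(\beta)]=1$ for all $u$. The
derivative of the integrand is at most $ne^{n|u|}$ in absolute value.
Differentiating at $0$ therefore gives $E\sum_i(Y_i-p_i)=0$.

For $u>0$, concavity of $\log L$ and a change of variables give
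\[
Ee^{uS}\ge E\,\frac{L((1+u)\beta)}{L(\beta)}
=(1+u)^{-k}\,\frac{\int L(\beta)\,g(\beta/(1+u))\,d\beta}{\int L(\beta)g(\beta)\,d\beta}
\ge(1+u)^{-k}.
\]
By \eqref{eq:omega}, $S\le n\omega$. As $u\downarrow0$, the quotient
$(e^{uS}-1)/u$ decreases to $S$, so monotone convergence gives $ES\ge-k$. That
is, $E[(Y-p)\logit p]\ge-k/n$.

Now add mass $k/(2\omega n)$ at each of the points $(Y,\logit p)=(1,1+\omega)$
and $(0,-1-\omega)$, with $\rho=1$, and renormalize. The added residuals
cancel. By \eqref{eq:omega}, the added points contribute $k/n$ to the integral
of $(Y-p)\logit p$. So \eqref{eq:member} holds for the new law. Since
$E\rho\ge1$, each ratio in \eqref{eq:member} has moved by at most
$k/(\omega n)$.

\emph{Sampling error.} Let $P_n$ be the empirical distribution and let
$\bar p(x)$ be the average of $\sigma(x^\top\beta)$ over $\beta$, so that
$\hat\theta=E_q\bar p$. We have shown that the pair
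\[
\left(\frac{P_n[rY]}{P_nr},\ \frac{P_n[r\bar p]}{P_nr}\right)
\]
lies within $\ell^1$ distance $2k/(\omega n)$ of $\RG$.

Let $\mathcal A$ consist of the sets $\{r>s\}\cap H$, where $s\ge0$ and $H$ is
either $\{Y=1\}$ or $\{X^\top\beta\ge0\}$ for some $\beta$. The sets $\{r>s\}$
are nested and the halfspaces have Vapnik--Chervonenkis dimension at most $k$.
By Sauer's lemma, $\mathcal A$ has dimension $V=O(k)$. For a class of dimension
$V$, with probability at least $1-\delta$,
\[
D:=\sup_{F\in\mathcal A}|P_n(F)-\pi(F)|\le C_0\sqrt{\{V+\log(1/\delta)\}/n},
\]
where $C_0$ is an absolute constant \citep[Section~3]{BoucheronEtAl2005}.

Since $\min r\le1$, we have $r=\int_0^\Gamma I(r>s)\,ds$. Also,
$\sigma(x^\top\beta)$ is an average of halfspace indicators over shifts of the
intercept. Hence $|P_n[rf]-E_qf|\le\Gamma D$ for each $f\in\{1,Y,\bar p\}$. As
$0\le f\le1$,
\[
\left|\frac{P_n[rf]}{P_nr}-E_qf\right|
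\le|1-P_nr|+|P_n[rf]-E_qf|\le2\Gamma D .
\]
The distance from $(\theta,\hat\theta)$ to $\RG$ is thus at most
$4\Gamma D+2k/(\omega n)$, simultaneously for all the estimates. If $k\le n$,
this has the stated form. If $k>n$, the theorem is trivial for $C\ge1$.
\end{proof}

\end{document}
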